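\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Dotsenko-Fateev Integrals for S-Matrix Correlations of Arbitrary Order in Random-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forrester \& Zuk used the Dotsenko-Fateev integral to evaluate the mean squared S-matrix element of the Gaussian orthogonal ensemble with $M$ ideal channels. We extend this from one moment to correlations of every order. We give (i) a closed evaluation, at every positive rational coupling, of a family of Dotsenko-Fateev integrals of unbounded dimension whose first member is theirs, and (ii) a formula for the correlator of any two polynomials in $S$ and $S^\dagger$ taken at two energies. The formula is a finite sum of such integrals, with explicit $M\times M$ circular-ensemble averages in the integrands. It holds in the large-matrix limit at the band centre, for the orthogonal, unitary and symplectic ensembles, for any $M$ and any non-zero sticking probabilities. The two Hamiltonians may differ by a perturbation of finite rank. For orthogonal symmetry and ideal coupling, the autocorrelation of the cross-section and of the conductance becomes one integral over six Dotsenko-Fateev variables. In the limit of many weak scatterers we find its tail at large parametric separation, when the energy separation is at most of the same order.
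\end{abstract}

\section{The Gaussian Ensembles with External Channels}

\subsection{Background}

A compound nucleus or a chaotic cavity is commonly described by a random Hamiltonian coupled to $M$ external channels \cite{VWZ,FS}. Let $H$ be an $N\times N$ Hermitian matrix over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, with density proportional to $\exp(-\beta\tr H^2/4)$, where $\beta=1,2,4$ respectively. These are the GOE, GUE and GSE. Their mean level spacing at the band centre is $\Delta=\pi/\sqrt N$. Quaternion matrices are written as complex matrices of twice the size, and traces, determinants and lists of eigenvalues count each Kramers pair once. The S-matrix is
\begin{equation}
S(E,H)=1-2\pi iW^\dagger(E-H+i\pi WW^\dagger)^{-1}W,\qquad
W=\frac{\sqrt{N\Delta}}{\pi}\,\ba\Bigl(\frac{1-r}{1+r}\Bigr)^{1/2}.
\end{equation}
Here $\ba$ consists of the first $M$ columns of the identity, and $r$ is diagonal with entries in $(-1,1)$. The entries of $T=1-r^2$ are the sticking probabilities, so that ideal coupling means $r=0$.

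We compare two measurements, made at different energies and possibly in different internal potentials:
\begin{equation}\label{pair}
S_1=S\Bigl(\frac{x\Delta}{2\pi},\,H+\frac{N\Delta}{\pi}\bu\tau\bu^\dagger\Bigr),\qquad S_2=S(0,H).
\end{equation}
The $N\times k$ matrix $\bu$ is a uniformly distributed orthonormal frame over $\mathbb F$, independent of $H$. The non-zero real numbers in $\tau=\mathrm{diag}(\tau_1,\dots,\tau_k)$ are the strengths of $k$ scatterers. The case $k=0$ is that of pure energy correlations. Everything except $N$ is held fixed as $N\to\infty$.

For the GOE with $k=0$, the correlator of one element of $S_1$ with one of $S_2^\dagger$ is the triple integral of Verbaarschot, Weidenm\"uller \& Zirnbauer \cite{VWZ}. Forrester \& Zuk \cite{FZ} recognized it, at $x=0$ and $r=0$, as a moment of a Dotsenko-Fateev (DF) integral \cite{DF}. They deduced that $\mathbb E|S_{ab}|^2=\frac14I_M=1/(M+1)$ for $a\ne b$, where $I_M$ is their notation for the integral. A limiting form of the DF integral also gave them the constant in the asymptotics of Ha's density correlator for the Calogero-Sutherland model \cite{Ha}. They asked for a systematic method that would cover four-point and higher functions.

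Since then the distributions of individual S-matrix elements at one energy have been found; see Refs.~\cite{Ku,KG} and the review \cite{FS}. At two energies, Davis \& Boos\'e \cite{DB} obtained the three- and four-point functions in which all factors $S$ carry one energy and all factors $S^\dagger$ the other. The cross-section and the conductance involve both $S$ and $S^\dagger$ at each energy, and their autocorrelation has had to be approximated \cite{Di,EDR}. Semiclassical series for higher correlations were given by Novaes \cite{No}. We know of no published exact formula for the GOE autocorrelation at finite $M$.

Our method draws on harmonic analysis on infinite-dimensional groups, as developed by Neretin \cite{Ne} and Olshanski \cite{Ol1,Ol2}. That such problems become finite-dimensional at integer parameters was found by Kerov, Olshanski \& Vershik \cite{KOV} for the symmetric group; see also Ref.~\cite{Os}. The conversion of Jack sums into integrals over particles and holes is the idea of Refs.~\cite{Ha,LPS}. We join these ideas to the scattering problem, and supply the estimates that the limit requires.

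\subsection{Dotsenko-Fateev Integrals}

Let $\lambda=p/q$, with $p,q$ coprime positive integers. In the scattering problem $\lambda=\beta/2$.

A signature of length $N$ is an integer sequence $\nu_1\ge\dots\ge\nu_N$. Its positive parts form a partition $\nu^+$, the moduli of its negative parts form a partition $\nu^-$, and $|\nu|=\sum\nu_i$. Let $\varphi_\nu(w_1,\dots,w_N)$ be the Jack Laurent polynomial with parameter $1/\lambda$, normalized by $\varphi_\nu(1,\dots,1)=1$. These functions are orthogonal for the average $\langle\cdot\rangle_N$ over the torus with weight $\prod_{i<j}|w_i-w_j|^{2\lambda}$. We put
\[
d_\nu=1/\langle|\varphi_\nu|^2\rangle_N,\qquad c_N=1+\lambda(N-1).
\]

The cell $(i,j)$ of a partition $\mu$ has content $\theta=j-1-\lambda(i-1)$, and $[u]_\mu=\prod(u+\theta)$. The cells of zero content are those of the form $(mq+1,mp+1)$. Let $[0']_\mu$ be the product of the non-zero contents. The \emph{type} of $\nu$ is the pair $(n_+(\nu),n_-(\nu))$ which counts the cells of zero content in $\nu^+$ and $\nu^-$. Set
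\begin{equation}
b_\nu=\frac{[0']_{\nu^+}[0']_{\nu^-}}{[c_N]_{\nu^+}[c_N]_{\nu^-}}.
\end{equation}
The letter $\kappa$ will denote signatures of length $M$, for which $c_M$ is used in this formula.

To each type $(n,n')$ we attach the domain $\Omega_{nn'}$ of points $\omega=(s,y;s',y')$ with
\begin{gather*}
s_1>\dots>s_{nq}>0,\qquad y_1>\dots>y_{np}>0,\\
s'_1>\dots>s'_{n'q}>0,\qquad y'_1>\dots>y'_{n'p}>0,\qquad y_1+y_1'<1.
\end{gather*}
Absent variables count as zero in the last inequality. Place a \emph{particle} of charge $\epsilon=\lambda$ at each of the points $\xi=s_i$ and $\xi=-1-s_i'$. Place a \emph{hole} of charge $\epsilon=-1$ at each of $\xi=-y_j$ and $\xi=-1+y_j'$. The DF measure is
\begin{equation}\label{sigma}
d\sigma_{nn'}=C_nC_{n'}\prod_{\alpha<\alpha'}|\xi_\alpha-\xi_{\alpha'}|^{2\epsilon_\alpha\epsilon_{\alpha'}/\lambda}
\prod_\alpha|\xi_\alpha(1+\xi_\alpha)|^{\epsilon_\alpha(\lambda-1)/\lambda}\,d\xi_\alpha,
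\end{equation}
where, with $\mu$ the rectangle of $nq$ rows and $np$ columns,
\begin{equation}\label{Cn}
C_n=\lambda^{-n^2pq}\,[0']_\mu^2\prod_{i=1}^{nq}\frac{\Gamma(\lambda)}{\Gamma(i\lambda)^2}\prod_{j=1}^{np}\frac{\Gamma(1/\lambda)}{\Gamma(j/\lambda)^2}.
\end{equation}
The measure $\sigma_{00}$ is a unit point mass, and $\sigma_{10}$ is the measure in Ha's formula. In general the non-compact variables lie on both sides of the compact interval.

The channels enter through
\begin{equation}
F_\omega(w)=F_+(w)F_-(1/w),\qquad F_+(w)=\frac{\prod_j(1-y_j+y_jw)}{\prod_i(1+s_i-s_iw)^\lambda},
\end{equation}
where $F_-$ is formed in the same way from the primed variables. Each $F_\pm$ is a probability generating function. Their means are $Q_+=\lambda\sum s_i+\sum y_j$ and its primed analogue $Q_-$. We also write
\begin{equation}
Q=Q_+-Q_-,\qquad \cE=\sum_\alpha\epsilon_\alpha\xi_\alpha(1+\xi_\alpha),\qquad
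J_\kappa(\omega)=\Bigl\langle\overline{\varphi_\kappa}\prod_{j=1}^MF_\omega(w_j)\Bigr\rangle_M.
\end{equation}

\begin{theorem}\label{T1}
Let $\lambda$ be a positive rational number, and let $\kappa$ be a signature of length $M$ and type $(n,n')$. Then $J_\kappa\ge0$ and
\begin{equation}\label{eval}
\int_{\Omega_{nn'}}J_\kappa\,d\sigma_{nn'}=\left(\frac{[0']_{\kappa^+}[0']_{\kappa^-}}{[c_M]_{\kappa^+}[c_M]_{\kappa^-}}\right)^2=b_\kappa^2 .
\end{equation}
\end{theorem}

Evaluations with Jack insertions are well known for the Selberg integral, which has only one kind of charge \cite{Ka,ARW}. For $\kappa=(1,0,\dots,0)$, Eq.~(\ref{eval}) reads
\begin{equation}\label{first}
\int F_+(0)^{M-1}F_+'(0)\,d\sigma_{10}=\frac1{1+\lambda(M-1)}.
\end{equation}
At $\lambda=1/2$ the left side is $I_M/2$, so this is the first result of Ref.~\cite{FZ}. Its second result is the limit $M\to\infty$, as we shall see in Section~\ref{asym}.

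Now take $\lambda=\beta/2$. Let $\cC_N$ be the set of matrices $e^{i\Theta}$, with $\Theta$ Hermitian over $\mathbb F$. It carries Dyson's circular ensemble $dX$. Its symmetry group $G_N$ acts by $X\mapsto\mathsf gX\mathsf g^T$, $\mathsf gX\mathsf g'$ or $\mathsf gX\mathsf g^D$ for $\beta=1,2,4$, where $\mathsf g,\mathsf g'$ are unitary and $D$ denotes the quaternion dual.

We recall \cite[Ch.~XII]{FK} that $L^2(\cC_N)$ is the sum of inequivalent irreducible subspaces $V_\nu$. The projector $\sP_\nu$ onto $V_\nu$ has kernel $d_\nu\varphi_\nu(XY^\dagger)$, where $\varphi_\nu$ is evaluated on the eigenvalues. Every polynomial in the elements of $S$ and $S^\dagger$ is a finite sum of members of the $V_\kappa$. Inner products $(\cdot,\cdot)$ are linear in the first argument. Define
\begin{gather}
\cW(\omega)=e^{ixQ}\prod_{c=1}^kF_\omega\Bigl(\frac{1-i\tau_c}{1+i\tau_c}\Bigr),\label{W}\\
\psi_r(X)=r+\sqrt T\,X(1+rX)^{-1}\sqrt T,\qquad \ell(X)=-\tr\log(1-rX).
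\end{gather}
For $f\in V_\kappa$, $n\le n_+(\kappa)$ and $n'\le n_-(\kappa)$, put
\[
f_{nn'}=\frac{\bar\ell^{\,n_+(\kappa)-n}\,\ell^{\,n_-(\kappa)-n'}}{(n_+(\kappa)-n)!\,(n_-(\kappa)-n')!}\,f .
\]

\begin{theorem}\label{T2}
Let $\beta\in\{1,2,4\}$, $f\in V_\kappa$ and $f'\in V_{\kappa'}$. Then $\mathbb E\,f(S_1)\overline{f'(S_2)}$ converges as $N\to\infty$.

(a) For ideal coupling the limit is $\delta_{\kappa\kappa'}(f,f')\,\mathcal R_\kappa$, where
\begin{equation}\label{R}
\mathcal R_\kappa=b_\kappa^{-2}\int\cW\,J_\kappa\,d\sigma_{n_+(\kappa)\,n_-(\kappa)}.
\end{equation}

(b) For arbitrary non-zero sticking probabilities the limit is
\begin{equation}\label{general}
\frac1{b_\kappa b_{\kappa'}}\sum_{n,n'}\int d\sigma_{nn'}\,\cW\int_{\cC_M}\!\int_{\cC_M} f_{nn'}(X)\,\overline{f'_{nn'}(Y)}\,
\det F_\omega\bigl(\psi_{-r}(Y)\psi_{-r}(X)^\dagger\bigr)\,dX\,dY .
\end{equation}
The sum is over $0\le n\le\min(n_+(\kappa),n_+(\kappa'))$ and $0\le n'\le\min(n_-(\kappa),n_-(\kappa'))$. After the $X,Y$ integrations, each $\omega$ integral converges absolutely.
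\end{theorem}

The number of DF variables depends on the type alone, and not on $M$ or $k$. Linear functions of $S$ require only the measure $\sigma_{10}$ of Ref.~\cite{VWZ}, while cross-sections require $\sigma_{11}$ as well. For the GOE we have $C_1=1$ and
\begin{gather}
d\sigma_{11}=\frac{(1-y-y')^4\prod_{i,j=1}^2(1+s_i+s_j')}{\prod_{i=1}^2(1+s_i-y')^2(1+s_i'-y)^2}\,
\varrho(s,y)\,\varrho(s',y')\,d^2s\,dy\,d^2s'\,dy',\label{s11}\\
\varrho(s,y)=\frac{(s_1-s_2)\,y(1-y)}{\prod_{i=1}^2[s_i(1+s_i)]^{1/2}(s_i+y)^2}.\notag
\end{gather}

\begin{theorem}\label{T3}
Take the GOE with $M\ge2$ ideal channels. Let $g$ and $g'$ be real linear combinations of the $|S_{ab}|^2$, such as cross-sections or Landauer conductances. Then the covariance of $g(S_1)$ and $g'(S_2)$ tends to $\mathcal R$ times the covariance of $g$ and $g'$ in the circular ensemble, where
\begin{equation}\label{auto}
\mathcal R=\frac{(M+1)^4}{16M(M-1)(M+2)}\int d\sigma_{11}\,\cW\,
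\Bigl\langle\Bigl((M+1)\Bigl|\sum_{j=1}^Mw_j\Bigr|^2-2M\Bigr)\prod_{j=1}^MF_\omega(w_j)\Bigr\rangle_M .
\end{equation}
Next take $k$ even and $\tau_c=\pm\sqrt{t/2k}$, each sign occurring $k/2$ times, and let $k\to\infty$ after $N\to\infty$. Then $\mathcal R$ tends to the function $\mathcal R(x,t)$ given by Eq.~(\ref{auto}) with $\cW=e^{ixQ-t\cE}$. As $t\to\infty$ with $x/t$ bounded,
\begin{equation}\label{tail}
\mathcal R(x,t)\sim\frac{(M+1)^3(M+2)}{M(M+3)}\cdot\frac1{x^2+t^2}.
\end{equation}
\end{theorem}

The weight $e^{ixQ-t\cE}$ has the form of Ha's dynamical factor in imaginary time, so the two problems treated separately in Ref.~\cite{FZ} meet in one formula. We reach this weight by an iterated limit, and do not treat a perturbation of full rank.

\subsection{Reduction to the Circular Ensembles}

Split $U\in\cC_N$ into blocks of sizes $M$ and $N-M$, and define
\begin{equation}
\Sigma(U)=U_{11}+U_{12}(1-U_{22})^{-1}U_{21}.
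\end{equation}
Then $(1-\Sigma(U))^{-1}=\ba^\dagger(1-U)^{-1}\ba$, so $\Sigma(U)\in\cC_M$ almost surely. Let $U$ be drawn from the circular ensemble, independently of $\bu$, and set
\begin{equation}\label{Uprime}
U'=U^{1/2}RU^{1/2},\qquad R=e^{ix/N}\bigl(1+\bu(w-1)\bu^\dagger\bigr),\qquad w=\frac{1-i\tau}{1+i\tau}.
\end{equation}

\begin{lemma}\label{L1}
The pairs $(S_1,S_2)$ and $\bigl(\psi_r(-\Sigma(U')),\psi_r(-\Sigma(U))\bigr)$ converge in law to the same limit.
\end{lemma}

\begin{proof}
With $K=(N\Delta/\pi)\,\ba^\dagger(E-H)^{-1}\ba$ one has $S=\psi_r\bigl((1-iK)(1+iK)^{-1}\bigr)$. This is the usual reduction to ideal coupling \cite{Br}. By the resolvent identity, the matrices $K$ belonging to $S_1$ and $S_2$ are
\begin{equation}\label{KK}
K_{aa}(x)+K_{au}(x)\bigl(\tau^{-1}-K_{uu}(x)\bigr)^{-1}K_{ua}(x)\qquad\text{and}\qquad K_{aa}(0).
\end{equation}
Here $K_{aa},K_{au},\dots$ are the blocks of $(N\Delta/\pi)(\ba,\bu)^\dagger(x\Delta/2\pi-H)^{-1}(\ba,\bu)$.

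Let $U$ have eigenvalues $e^{-ix_n/N}$ with $|x_n|\le\pi N$. Write $e^{ix/N}U=e^{i\Theta}$, where $\Theta$ has eigenvalues $(x-x_n)/N$. Then $U'=e^{i\Theta}+e^{i\Theta/2}\bu(w-1)\bu^\dagger e^{i\Theta/2}$. Apply the resolvent identity to $(1-U')^{-1}$, using $(w-1)^{-1}=(-1+i\tau^{-1})/2$. It shows that $-\Sigma(U')$ and $-\Sigma(U)$ equal $(1-iK)(1+iK)^{-1}$, with $K$ again given by Eq.~(\ref{KK}), but now with
\[
K_{aa}=\ba^\dagger\cot(\Theta/2)\ba,\qquad K_{uu}=\bu^\dagger\cot(\Theta/2)\bu,\qquad K_{au}=K_{ua}^\dagger=\ba^\dagger\csc(\Theta/2)\bu .
\]

In the eigenbasis of either model, the two frames are uniform and are independent of each other and of the spectrum. A uniform frame can be written $z(z^\dagger z)^{-1/2}$ with $z$ Gaussian. Hence, up to outer factors tending to the identity, all the blocks are blocks of
\[
\sum_nz_nz_n^\dagger\,G(x-x_n),
\]
with independent standard Gaussian vectors $z_n\in\mathbb F^{M+k}$. In the Gaussian model $G(y)=2/y$, and the $x_n$ are the eigenvalues times $2\pi/\Delta$. In the circular model $G(y)=N^{-1}\cot(y/2N)$ in the diagonal blocks and $N^{-1}\csc(y/2N)$ in the others.

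Both processes $\{x_n\}$ converge to the same bulk process (see Ref.~\cite{NV} and its references). The sums restricted to $|x_n|\le L$ therefore have a common limit, jointly at $x$ and $0$.

We control the remainder as in the theory of random Pick functions \cite{AW}. Theorems 1 and 7 of Ref.~\cite{NV} show that the counting function $\mathcal N$ of either process satisfies, uniformly in $N$,
\[
\mathbb E\,\mathcal N(-y,y)=O(1+y),\qquad \mathbb E\,|\mathcal N(0,y)-\mathcal N(-y,0)|^2=O(\log(2+y)).
\]
In the remainder, replace $z_nz_n^\dagger$ by its mean $1$. The error has mean square $O(\mathbb E\sum_{|x_n|>L}x_n^{-2})=O(1/L)$, and only the diagonal blocks survive. Replacing $G(x-x_n)$ by $G(-x_n)$ in these costs $O(1/L)$ in mean. There $G$ is odd, decreases for $y>0$, and satisfies $0\le G(y)\le2/y$. An integration by parts thus bounds the mean modulus of what is left by $O(\sqrt{\log L}/L)$.

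So the blocks converge in law to a common limit. In that limit $\det(\tau^{-1}-K_{uu})$ is a non-zero polynomial in any $k$ of the $z_n$, the other variables being fixed. It vanishes with probability zero, and the continuous mapping theorem applies to Eq.~(\ref{KK}).
\end{proof}

\subsection{The Method of Neretin and Olshanski}

We need two standard facts about Jack polynomials, valid for all $\lambda>0$. First, for $N>M$,
\begin{equation}\label{branch}
\varphi_\nu(w_1,\dots,w_M,1,\dots,1)=\sum_\kappa d_\kappa\Lambda(\nu,\kappa)\varphi_\kappa(w_1,\dots,w_M),
\end{equation}
where $0\le\Lambda\le1$, and $\Lambda(\nu,\kappa)=0$ unless $\kappa^\pm\subset\nu^\pm$. This follows from the branching rule \cite[Sec.~2.3]{OO}. In particular, $\Lambda(\nu,\kappa)\neq0$ implies $n_\pm(\nu)\ge n_\pm(\kappa)$.

Second, put $\Xi_{uv}=\prod_j(1-w_j)^{-u}(1-\bar w_j)^{-v}$, with $u,v$ near zero. The trigonometric form of Kadell's integral \cite{Ka}, \cite[Ch.~12]{Fo} is
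\begin{equation}\label{kadell}
\frac{\langle\Xi_{uv}\overline{\varphi_\nu}\rangle_N}{\langle\Xi_{uv}\rangle_N}=b_\nu(u,v)
\equiv\frac{[u]_{\nu^+}[v]_{\nu^-}}{[c_N-v]_{\nu^+}[c_N-u]_{\nu^-}}.
\end{equation}
It is usually stated for partitions. It extends to signatures because multiplying $\Xi_{uv}$ by $\prod(-w_j)$ changes $(u,v)$ to $(u-1,v+1)$. Note that $b_\nu(u,v)$ equals $u^{n_+(\nu)}v^{n_-(\nu)}$ times an analytic function with value $b_\nu\ne0$ at the origin.

Define $\rho_N(\kappa,\nu)=d_\nu b_\nu^2\Lambda(\nu,\kappa)/b_\kappa^2$ when $\nu$ and $\kappa$ have the same type, and $\rho_N(\kappa,\nu)=0$ otherwise.

\begin{lemma}\label{L2}
(a) For $\beta=1,2,4$, $f\in V_\kappa$ and $f'\in V_{\kappa'}$,
\[
\bigl(\sP_\nu(f\circ\Sigma),f'\circ\Sigma\bigr)=\delta_{\kappa\kappa'}\,\rho_N(\kappa,\nu)\,(f,f').
\]
(b) For every positive rational $\lambda$, $\sum_\nu\rho_N(\kappa,\nu)=1$.
\end{lemma}

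\begin{proof}
For small $\delta>0$ let $k_N=\prod_j|1-w_j|^{2\delta}$ divided by its mean, and abbreviate $b_\nu(-\delta,-\delta)$ to $b_\nu^\delta$. By Eq.~(\ref{kadell}), $k_N=\sum_\nu d_\nu b_\nu^\delta\varphi_\nu$.

(a) The subgroup $G_M\subset G_N$ leaves $U_{22}$ fixed, commutes with $\Sigma$, and is transitive on $\cC_M$. Hence $\Sigma(U)$ is uniform on $\cC_M$ and independent of $U_{22}$. Following Refs.~\cite{Ne,Ol1}, define
\[
(\iota_\delta f)(U)=f(\Sigma(U))\,\frac{|\det(1-U_{22})|^{2\delta}}{\mathbb E|\det(1-U_{22})|^{2\delta}}.
\]
Since $\det(1-U)=\det(1-U_{22})\det(1-\Sigma(U))$, we have $\iota_\delta k_M=k_N$.

The operator $\iota_\delta^*\sP_\nu\iota_\delta$ commutes with $G_M$. By Schur's lemma it acts on $V_\kappa$ as a scalar $\rho^\delta(\kappa,\nu)$. Take $\mathsf g\in G_M$ with $\mathsf g\cdot1=X$, and compute $(\sP_\nu(k_N\circ\mathsf g),k_N)$ both directly and through $k_N=\iota_\delta k_M$. The result is
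\[
d_\nu(b^\delta_\nu)^2\varphi_\nu(X\oplus1)=\sum_\kappa\rho^\delta(\kappa,\nu)\,d_\kappa(b^\delta_\kappa)^2\varphi_\kappa(X).
\]
Comparison with Eq.~(\ref{branch}) gives $\rho^\delta(\kappa,\nu)=d_\nu\Lambda(\nu,\kappa)(b_\nu^\delta/b_\kappa^\delta)^2$, which tends to $\rho_N(\kappa,\nu)$ as $\delta\to0$. By independence, $\iota_\delta$ tends in norm to the isometry $f\mapsto f\circ\Sigma$. This proves (a), and also (b) for $\lambda=\frac12,1,2$.

(b) For other $\lambda$ we use Olshanski's coherency theorem \cite{Ol2}. It states, for every $\lambda>0$, that the probability measures $d_\nu(b_\nu^\delta)^2/\|k_N\|^2$ are carried into one another by the stochastic matrices $d_\kappa\Lambda(\nu,\kappa)$. That is,
\[
\sum_\nu d_\nu(b_\nu^\delta)^2\Lambda(\nu,\kappa)=(b_\kappa^\delta)^2\,\|k_N\|^2/\|k_M\|^2 .
\]
Now $k_N$ is an $L^2$-valued analytic function of $\delta$ near $0$. So the sequence $\bigl(b_\nu^\delta(d_\nu\Lambda(\nu,\kappa))^{1/2}\bigr)_\nu$ is analytic with values in $\ell^2$. Each of its components vanishes to order at least $n_+(\kappa)+n_-(\kappa)$, and therefore so does the sequence. Divide by this power of $\delta$ and let $\delta\to0$. Since $\|k_N\|$ and $\|k_M\|$ tend to $1$, we obtain (b).
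\end{proof}

The matrix $R$ in Eq.~(\ref{Uprime}) is distributed invariantly under the stabilizer of $1$ in $G_N$. By the mean value property of spherical functions, the average over $\bu$ acts on $V_\nu$ as multiplication by $\varphi_\nu(R)$. Lemma~\ref{L2} therefore gives, exactly at finite $N$,
\begin{equation}\label{finite}
\mathbb E\,f(\Sigma(U'))\overline{f'(\Sigma(U))}=\delta_{\kappa\kappa'}(f,f')\sum_\nu\rho_N(\kappa,\nu)\,e^{ix|\nu|/N}\varphi_\nu(w_1,\dots,w_k,1,\dots,1),
\end{equation}
where $w_1,\dots,w_k$ are the diagonal entries of $w$.

\section{Calogero-Sutherland Sums}

The sum in Eq.~(\ref{finite}) runs over Calogero-Sutherland eigenstates with a bounded number of particles and holes. Unlike the states in Ha's correlator, they carry excitations at both Fermi points. We now take its limit for arbitrary rational $\lambda$. The DF measure has infinite mass, so pointwise asymptotics must be accompanied by a uniform bound.

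\subsection{Particles and Holes}

Fix a type $(n,n')$, and put $A=nq$, $B=np$, $A'=n'q$, $B'=n'p$ and $N'=N+2B+2B'+1$. If $\nu$ has this type, then $\mu=\nu^+$ omits the cell $(A+1,B+1)$. It is thus determined by its first $A$ rows $\mu_i$ and its first $B$ columns $\mu^t_j$. Attach to $\nu$ the box defined by
\[
\lambda N's_i-2(A-i)-1\in[\mu_i,\mu_i+1),\qquad N'y_j-2(B-j)-1\in[\mu^t_j,\mu^t_j+1),
\]
and by the corresponding conditions on $s',y'$ and $\nu^-$.

These boxes are disjoint, lie in $\Omega_{nn'}$, and have volume $v_N=(\lambda N')^{-A-A'}N'^{-B-B'}$. Each $\omega\in\Omega_{nn'}$ lies in one of them for all large $N$. The shifts ensure that every distance appearing in Eq.~(\ref{sigma}) is at least of order $1/N$ on each box.

For $\omega$ in the box of $\nu$, we write $\simeq$ when the ratio of two quantities has two properties. It is bounded above and below uniformly in $N,\nu,\omega$, and it tends to $1$ as $N\to\infty$ at fixed $\omega$.

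\begin{lemma}\label{L3}
We have $d_\nu b_\nu^2\simeq v_N\,d\sigma_{nn'}/d\omega$.
\end{lemma}

\begin{proof}
The evaluation and norm formulae for Jack polynomials \cite[Sec.~VI.10]{Ma}, \cite[Ch.~12]{Fo} give
\begin{equation}\label{dim}
d_\nu=\prod_{i<j}\frac{h(\nu_i-\nu_j+\lambda(j-i))}{h(\lambda(j-i))},\qquad h(u)=\frac{u\,\Gamma(u+\lambda)}{\Gamma(u+1-\lambda)}.
\end{equation}
For a partition they also give $d_\mu=[\lambda N]_\mu[c_N]_\mu/\mathsf H_\mu$. Here $\mathsf H_\mu$ is the product over cells of $(\mathrm{arm}+\lambda\,\mathrm{leg}+1)(\mathrm{arm}+\lambda\,\mathrm{leg}+\lambda)$.

In Eq.~(\ref{dim}), the pairs consisting of a positive and a negative row can be written as telescoping products over pairs of cells. This yields
\begin{equation}\label{factor}
d_\nu b_\nu^2=\prod_{\mu=\nu^\pm}\frac{[0']_\mu^2}{\mathsf H_\mu}\cdot\prod_{\mu=\nu^\pm}\frac{[\lambda N]_\mu}{[c_N]_\mu}\cdot\prod_{\nu^+\times\nu^-}\chi(c_N+\theta+\theta'),
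\end{equation}
where $\theta,\theta'$ are the contents of the two cells and
\[
\chi(c)=\frac{h(c+1)h(c-1)}{h(c)^2}=\frac{(c^2-1)(c^2-\lambda^2)}{c^2\,(c^2-(1-\lambda)^2)}.
\]
We treat the three factors in turn, and may suppose that $N$ is large.

\emph{First factor.} Cut $\mu=\nu^+$ into three pieces: its intersection with the $A\times B$ rectangle, the rows $m_i=(\mu_i-B)_+$ to the right, and the columns $l_j=(\mu_j^t-A)_+$ below.

Since $B=\lambda A$, the rows contribute $[\lambda A]_m^2/\mathsf H_m=d_m[\lambda A]_m/[c_A]_m$, where $m$ is regarded as a signature of length $A$. We have $h(u)\sim u^{2\lambda}$ and $\prod_{j=1}^{i-1}h(\lambda j)=\Gamma(c_i)\Gamma(i\lambda)/\Gamma(\lambda)$. The contribution of the rows is therefore
\[
\simeq\prod_{i=1}^A\frac{\Gamma(\lambda)}{\Gamma(i\lambda)^2}(1+m_i)^{\lambda-1}\prod_{i<i'}(1+m_i-m_{i'})^{2\lambda}.
\]
The columns contribute the same expression with $(\lambda,A,m)$ replaced by $(1/\lambda,B,l)$. Indeed, transposition extracts $\lambda^{2|l|}$ from both the squared contents and the hooks.

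A cell $(i,j)$ of the rectangle that lies in $\mu$ has two hook factors, each $\simeq1+m_i+\lambda l_j$. If it does not lie in $\mu$, then $m_i=l_j=0$. The non-zero contents in the rectangle contribute one of finitely many positive constants. For fixed $\omega$ and large $N$ the rectangle is full, and this constant is the factor $[0']^2$ in Eq.~(\ref{Cn}).

Substitute $1+m_i\simeq\lambda N's_i$ and $1+l_j\simeq N'y_j$, and likewise for the differences. Using $\lambda A^2=B^2/\lambda=AB$, we find
\begin{equation}\label{Z}
\frac{[0']_\mu^2}{\mathsf H_\mu}\simeq\frac{C_n}{(\lambda N')^AN'^B}\,
\frac{\prod_{i<i'}(s_i-s_{i'})^{2\lambda}\prod_{j<j'}(y_j-y_{j'})^{2/\lambda}\prod_is_i^{\lambda-1}\prod_jy_j^{1/\lambda-1}}{\prod_{i,j}(s_i+y_j)^2}.
\end{equation}

\emph{Second factor.} Now cut $\mu$ into \emph{lines}: its first $B$ columns and the $A$ rows $m_i$. Along a line the contents form an arithmetic progression, of step $\eta=\lambda$ for a column and $\eta=1$ for a row.

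A cell contributes $1+(\lambda-1)/c$, with $c=c_N+\theta\ge1$. The logarithm of this is $(\lambda-1)/c+O(c^{-2})$. A line therefore contributes $(c_{\max}/c_{\min})^{(\lambda-1)/\eta}e^{O(1/c_{\min})}$. The end values of $c$ are $\simeq\lambda N$ and $\simeq\lambda N(1+z)$, where $z=s_i$ for a row and $z=-y_j$ for a column. Hence
\[
[\lambda N]_\mu/[c_N]_\mu\simeq\prod_i(1+s_i)^{\lambda-1}\prod_j(1-y_j)^{1/\lambda-1}.
\]

\emph{Third factor.} The two partitions together have at most $N$ rows, so $c=c_N+\theta+\theta'\ge1+\lambda$. In this range $\log\chi(c)=-2\lambda/c^2+O(c^{-3})$.

For one line of $\nu^+$ and one of $\nu^-$, compare the double sum with a double integral. The error is bounded by a multiple of $\sum c^{-3}=O(1/c_{\min})$. The four corner values of $c$ are $\simeq\lambda N$ times $1$, $1+z$, $1+z'$ and $1+z+z'$. In terms of the charges of the two lines, the pair thus contributes
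\[
\simeq\left(\frac{1+z+z'}{(1+z)(1+z')}\right)^{2\epsilon\epsilon'/\lambda}.
\]
In the product over all pairs the denominators cancel, because the total charge of each partition is zero. The numerators give the factors of Eq.~(\ref{sigma}) that couple primed to unprimed variables.

An empty line contributes $1$ to the last two factors. This agrees with the estimates above, since then $|z|=O(1/N)$, while $1+z+z'$ and $1+z'$ are at least of order $1/N$. Multiplying the three factors completes the proof.
\end{proof}

\subsection{An Integral Identity}

Theorem 1.1 of Okounkov \& Olshanski \cite{OO}, specialized to our boxes, says the following. If $\omega$ is fixed and $\nu$ is the signature whose box contains it, then for each fixed $m$
\begin{equation}\label{OO}
\varphi_\nu(w_1,\dots,w_m,1,\dots,1)\to\prod_{j=1}^mF_\omega(w_j)
\end{equation}
uniformly on the torus. In particular $\Lambda(\nu,\kappa)\to J_\kappa(\omega)$. It follows that $J_\kappa\ge0$, and that
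\begin{equation}\label{vanish}
J_\kappa=0\ \text{ on }\Omega_{nn'}\quad\text{if}\quad n_+(\kappa)>n\ \text{ or }\ n_-(\kappa)>n'.
\end{equation}

The measure $\sigma_{nn'}$ diverges where a neutral cluster of charges shrinks to $0$ or to $-1$. We measure the innermost cluster by $\zeta=s_{A-q+1}+y_{B-p+1}$, with $\zeta=1$ if $n=0$. We define $\zeta'$ in the same way from the primed variables.

\begin{lemma}\label{L4}
If $\kappa$ and $\nu$ have type $(n,n')$, then $\Lambda(\nu,\kappa)\le C\min(1,\zeta,\zeta')$ on the box of $\nu$, with $C$ independent of $N$ and $\nu$.
\end{lemma}

\begin{proof}
We use three properties of the non-symmetric Jack polynomials $E_\alpha$ \cite{KS}, \cite[Ch.~12]{Fo}, normalized to equal $1$ at $(1,\dots,1)$. Their coefficients are non-negative. The average $\mathrm{Sym}\,E_\alpha$ over permutations of the variables is $\varphi_\nu$, where $\nu$ is the decreasing rearrangement of $\alpha$. Finally,
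\[
E_{(\alpha_2,\dots,\alpha_N,\alpha_1+1)}(w)=w_NE_\alpha(w_N,w_1,\dots,w_{N-1}).
\]

Let $\hat\nu$ be a signature obtained by adding $1$ to $\nu_i$. After multiplying by a power of $\prod w_j$, we may suppose that $\nu$ is a partition. Choose a rearrangement $\alpha$ of $\nu$ with $\alpha_1=\nu_i$. Then $\varphi_{\hat\nu}-\varphi_\nu=\mathrm{Sym}\,[(w_1-1)E_\alpha]$. Since $|E_\alpha|\le1$ on the torus,
\[
|\varphi_{\hat\nu}-\varphi_\nu|\le\frac1N\sum_j|w_j-1|,\qquad\text{and so}\qquad|\Lambda(\hat\nu,\kappa)-\Lambda(\nu,\kappa)|\le\frac{2M}N.
\]

For $n\ge1$, remove from $\nu^+$, one at a time, all cells with $i>A-q$ and $j>B-p$. There are $O(N\zeta)$ of them. The resulting partition omits the cell $(A-q+1,B-p+1)$, which belongs to $\kappa^+$. Its $\Lambda$ therefore vanishes, and $\Lambda(\nu,\kappa)=O(\zeta)$. The argument for $\zeta'$ is the same, and $\Lambda\le1$ always.
\end{proof}

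\begin{lemma}\label{L5}
The function $\min(1,\zeta,\zeta')$ is integrable with respect to $\sigma_{nn'}$.
\end{lemma}

\begin{proof}
Divide the line into the zones $|\xi|\le\frac12$, $|1+\xi|\le\frac12$, and a far zone, which contains only particles. Split the integral according to the zone of each charge. Split it further according to the order of the charges within each zone, by distance from $0$, from $-1$ and from the interval $[-1,0]$ respectively. Factors coupling the two near zones are bounded.

Let $r_1<\dots<r_m$ be the distances in the zone about $0$, and put $r_{m+1}=\frac12$. Two like charges are separated by at most the larger of their distances, and two unlike charges by at least that. In the variables $t_j=r_j/r_{j+1}\in(0,1)$, the contribution of this zone is thus at most a constant times $\prod_jt_j^{\gamma_j}\,dt_j/t_j$. If the $j$ nearest charges consist of $a$ particles and $b$ holes, then
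\[
\gamma_j=\lambda a(a-1)+\frac{b(b-1)}\lambda-2ab+\lambda a+\frac b\lambda=\frac{(\lambda a-b)^2}\lambda .
\]
This is positive unless $(a,b)$ is a multiple of $(q,p)$. In that case these charges include $s_{A-q+1}$ and $-y_{B-p+1}$, so that $\zeta\le2r_j=\prod_{i\ge j}t_i$. The factor $\min(1,\zeta)^{1/2}$ therefore makes every exponent positive. The factor $\min(1,\zeta')^{1/2}$ does the same in the zone about $-1$.

In the far zone we use the ratios of successive distances in the same way. The exponent for a common dilation of the $a$ farthest particles, including the differentials, is
\[
a(2\lambda-1)+\lambda a(a-1)+2\lambda a(A+A'-a)-2a(B+B')=-a\bigl(1+\lambda(a-1)\bigr).
\]
It is negative for all $a\ge1$, so this zone converges too.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}(a)]
Let $\kappa$ have type $(n,n')$. Consider the step function equal to $d_\nu b_\nu^2\Lambda(\nu,\kappa)/v_N$ on the box of $\nu$, and to zero outside the boxes. By Lemma~\ref{L3} and Eq.~(\ref{OO}), it converges pointwise to $J_\kappa\,d\sigma_{nn'}/d\omega$. By Lemmas \ref{L3}--\ref{L5}, it is dominated by a fixed integrable function. Its integral is $b_\kappa^2$, by Lemma~\ref{L2}(b). This proves Theorem~\ref{T1}.

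The factor $e^{ix|\nu|/N}\varphi_\nu(w_1,\dots,w_k,1,\dots,1)$ in Eq.~(\ref{finite}) has modulus at most $1$, and it tends to $\cW(\omega)$ by Eq.~(\ref{OO}). So the sum in Eq.~(\ref{finite}) tends to $\mathcal R_\kappa$. Lemma~\ref{L1} transfers this limit to the Gaussian model. The signs in that lemma cancel, since $f(-X)=(-1)^{|\kappa|}f(X)$ on $V_\kappa$.
\end{proof}

\subsection{Arbitrary Sticking Probabilities}

In this section $\mu$ denotes a signature of length $M$. Polynomials are dense in the continuous functions on $\cC_M$, and $|\mathcal R_\mu|\le1$. By Lemma~\ref{L1} and part (a), the limit in Theorem~\ref{T2}(b) therefore exists and equals
\begin{equation}\label{series}
\sum_\mu\mathcal R_\mu\,\bigl(\sP_\mu(f\circ\psi_r),\sP_\mu(f'\circ\psi_r)\bigr).
\end{equation}
To sum this series we use the covariance of the kernel $\Xi_{uv}(XY^\dagger)$ under $\psi_r$. This is the familiar intertwining property for degenerate principal series, and we derive the form we need.

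\begin{proof}[Proof of Theorem \ref{T2}(b)]
For a matrix $Z$ put $L(Z)=-\tr\log(1-Z)$ and $\Xi_{uv}(Z)=\exp(uL(Z)+v\overline{L(Z)})$. Direct multiplication gives
\[
1-\psi_r(X)Y^\dagger=\sqrt T\,(1+Xr)^{-1}\bigl[1-X\psi_{-r}(Y)^\dagger\bigr]T^{-1/2}(1-rY^\dagger).
\]
Taking logarithms of determinants,
\[
L(\psi_r(X)Y^\dagger)+L(-rX)=L(X\psi_{-r}(Y)^\dagger)+\overline{\ell(Y)}.
\]
The branches agree for $\|X\|<1$, by continuity from $r=0$. They therefore agree almost everywhere on $\cC_M\times\cC_M$.

By Eq.~(\ref{kadell}), the integral operator with kernel $\Xi_{uv}(XY^\dagger)/\langle\Xi_{uv}\rangle_M$ acts on $V_\kappa$ as $b_\kappa(u,v)$. Apply it to $f$, evaluate at $\psi_r(X)$, insert the last identity, and project on $V_\mu$. We obtain
\begin{equation}\label{inter}
\mathsf B_\mu\bigl[e^{u\bar\ell+v\ell}f\bigr]=\frac{b_\kappa(u,v)}{b_\mu(u,v)}\,\sP_\mu\bigl[f(\psi_r(X))\,\Xi_{uv}(-rX)\bigr],
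\end{equation}
where $\mathsf B_\mu[\phi](X)=\int d_\mu\varphi_\mu(X\psi_{-r}(Y)^\dagger)\phi(Y)\,dY$.

The left side of Eq.~(\ref{inter}) is entire in $(u,v)$. The right side is $u^{n_+(\kappa)-n_+(\mu)}v^{n_-(\kappa)-n_-(\mu)}$ times an analytic function whose value at the origin is $(b_\kappa/b_\mu)\sP_\mu(f\circ\psi_r)$. Comparing Taylor coefficients gives three facts:
\begin{enumerate}
\item[(i)] $\sP_\mu(f\circ\psi_r)=0$ if $n_+(\mu)>n_+(\kappa)$ or $n_-(\mu)>n_-(\kappa)$;
\item[(ii)] $\mathsf B_\mu[f_{nn'}]=0$ if $n_+(\mu)<n$ or $n_-(\mu)<n'$;
\item[(iii)] $\mathsf B_\mu[f_{nn'}]=(b_\kappa/b_\mu)\sP_\mu(f\circ\psi_r)$ if $\mu$ has type $(n,n')$.
\end{enumerate}

The smooth function $\det F_\omega$ has the uniformly convergent expansion $\sum_\mu d_\mu J_\mu(\omega)\varphi_\mu$. By the reproducing property of $d_\mu\varphi_\mu$, the double integral in Eq.~(\ref{general}) equals
\[
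\sum_\mu J_\mu(\omega)\bigl(\mathsf B_\mu[f_{nn'}],\mathsf B_\mu[f'_{nn'}]\bigr).
\]
By (ii) and Eq.~(\ref{vanish}), only those $\mu$ of type exactly $(n,n')$ contribute. By (iii), the sum is then
\[
b_\kappa b_{\kappa'}\sum_{\mu\text{ of type }(n,n')}b_\mu^{-2}J_\mu(\omega)\,\bigl(\sP_\mu(f\circ\psi_r),\sP_\mu(f'\circ\psi_r)\bigr).
\]
Theorem~\ref{T1} and the Cauchy-Schwarz inequality show that this is absolutely integrable term by term. Integration against $\cW\,d\sigma_{nn'}$ gives $b_\kappa b_{\kappa'}$ times the terms of Eq.~(\ref{series}) of type $(n,n')$. By (i), the types listed in the theorem exhaust that series.
\end{proof}

\subsection{Asymptotic Limit}\label{asym}

Let $\sigma^L$ be obtained from $\sigma_{10}$ by deleting the factors $(1+s_i)^{\lambda-1}$ and $(1-y_j)^{1/\lambda-1}$, and dropping the restriction $y_1<1$. This measure is invariant under dilations.

Multiply Eq.~(\ref{first}) by $M$ and scale all variables by $1/M$. Relative to $\sigma^L$, the integrand tends to $Q_+e^{-Q_+}$, and it is $O(Q_+(1+Q_+)^{-2})$ uniformly for large $M$. By Fatou's lemma and dilation invariance, the image of $\sigma^L$ under $Q_+$ is a finite multiple of $dQ_+/Q_+$. Dominated convergence identifies the multiple as $1/\lambda$. Hence
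\begin{equation}\label{lag}
\int Q_+^m\,e^{-zQ_+}\,d\sigma^L=\frac{\Gamma(m)}{\lambda z^m},\qquad m>0,\quad\mathrm{Re}\,z>0 .
\end{equation}
The case $m=2$ is the Calogero-Sutherland constant of Ref.~\cite{FZ}. The case $m=1$ will give the tail of the autocorrelation.

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\kappa_0=(1,0,\dots,0,-1)$. It has type $(1,1)$, and $b_{\kappa_0}=c_M^{-2}$ with $c_M=(M+1)/2$. Triangularity and orthogonality of the Jack polynomials, together with Eq.~(\ref{dim}), give
\[
\varphi_{\kappa_0}=\frac{(M+1)|\sum w_j|^2-2M}{M(M-1)(M+2)},\qquad d_{\kappa_0}=\frac{M^2(M-1)(M+3)}4 .
\]
The range of the integral operator with kernel $|\tr XY^\dagger|^2$ is the span of the products $X_{ab}\overline{X_{cd}}$. This span therefore consists of $V_{\kappa_0}$ and the constants. So $g$ and $g'$, with their means subtracted, lie in $V_{\kappa_0}$. Equation~(\ref{auto}) is now Theorem~\ref{T2}(a), with $\mathcal R=\mathcal R_{\kappa_0}$.

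On the unit circle,
\[
F_\omega(w)F_\omega(\bar w)=\prod_\alpha\bigl(1+\xi_\alpha(1+\xi_\alpha)|1-w|^2\bigr)^{-\epsilon_\alpha}.
\]
For the stated strengths $|1-w|^2\sim2t/k$, so $\cW\to e^{ixQ-t\cE}$. Since $|\cW|\le1$, the limit may be taken under the integral.

For the tail, note that neither $\prod F_+(w_j)$ nor $\prod F_-(\bar w_j)$ has a component along $\varphi_{\kappa_0}$, because each contains powers of one sign only. Thus
\[
J_{\kappa_0}=\Bigl\langle\varphi_{\kappa_0}\Bigl(\prod_jF_+(w_j)-1\Bigr)\Bigl(\prod_jF_-(\bar w_j)-1\Bigr)\Bigr\rangle_M .
\]
We have $|F_\pm(w)-1|\le Q_\pm|w-1|$, so $J_{\kappa_0}=O(Q_+Q_-)$ everywhere. As $\omega\to0$,
\begin{equation}\label{Jsmall}
\frac{J_{\kappa_0}}{Q_+Q_-}\to\Bigl\langle\varphi_{\kappa_0}\Bigl|\sum_jw_j\Bigr|^2\Bigr\rangle_M=\frac{4(M+2)}{M(M+1)(M+3)}.
\end{equation}

Consider first the region $y,y'\le\frac12$. There $\cE\ge(Q_++Q_-)/2$. By Eq.~(\ref{s11}), the density of $\sigma_{11}$ relative to $\sigma^L\otimes\sigma^L$ is bounded by a polynomial and tends to $1$ at the origin. Scale all variables by $1/t$, and pass to a subsequence along which $x/t$ converges. Dominated convergence applies, by Eq.~(\ref{lag}). Taking $m=1$ and $z=t\mp ix$ there, we see that this region contributes to $\mathcal R(x,t)$ the amount
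\[
\frac{(M+1)^4}{16}\cdot\frac{4(M+2)}{M(M+1)(M+3)}\cdot\frac{4}{x^2+t^2}\,(1+o(1)).
\]
This is the right side of Eq.~(\ref{tail}).

In the region $y>\frac12$, put $z=1-y$, so that $y'<z<\frac12$. Then $(z-y')^4\le\prod_i(s_i'+z)^2$. Hence $J_{\kappa_0}\,d\sigma_{11}$ is bounded by a polynomial times
\[
(s_1-s_2)(s_1s_2)^{-1/2}\,d^2s\cdot z\,dz\cdot Q_-\,d\sigma^L(s',y').
\]
The three factors are homogeneous of degrees $2$, $2$ and $1$. Also $\cE\ge(s_1+s_2+z+Q_-)/2$. This region therefore contributes $O(t^{-5})$, and by symmetry so does the region $y'>\frac12$.
\end{proof}

\end{document}
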